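# On the Exact Optimality Gap for Massively Parallel Moldable Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moldable job receives a number of servers when it starts and keeps them until it ends. For an $n$-server loss system with Poisson arrivals and exponential job sizes, Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin showed that the mean execution time can approach the value $D^*$ of a linear program while blocking vanishes. We determine how closely $D^*$ can be approached when jobs are massively parallel and the speed-up is smooth and strictly concave.

Consider Amdahl's law with serial fraction $\sigma=n^{-\zeta}$ and load $\lambda=1-\beta n^{-\alpha}$, where $0\le\alpha<1$ and $(1+3\alpha)/4<\zeta<1$. Among online schemes that do not see job sizes and block at most a fraction $1/n$ of jobs, the least mean execution time is
$$D^*\Big(1+(a+o(1))\,(4\lambda)^{1/3}(\sigma n)^{-2/3}\Big),$$
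where $-a=-2.338\ldots$ is the first zero of the Airy function. A scheme that observes only the number of idle servers attains this value, with blocking smaller than every power of $n$. At fixed load, revealing job sizes and letting jobs wait cannot improve the exponent $2/3$.

## 1 Introduction

Many cluster jobs can be launched on any number of servers but cannot be resized afterwards. Such jobs are called *moldable*. A scheduler that must start them immediately has two ways to absorb a burst of arrivals. It can keep servers idle in advance, or it can shrink its allocations while the burst lasts. The first wastes capacity. The second makes allocations unequal, which is inefficient when the speed-up is concave.

Ghanbarian et al. [1] studied this problem in a loss system with $n$ servers. They bounded the mean execution time of non-blocking schemes by the value $D^*$ of a linear program. They also proposed a scheme, $\texttt{greedy}(p^*)$, that approaches $D^*$ with vanishing blocking. Their model allows the degree of parallelism to grow with $n$ and the load to tend to one. Since the linear program ignores fluctuations, their work leads to the following question: *how close to $D^*$ can any scheme come when each job uses many servers?*

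We answer it up to a factor $1+o(1)$. Let $m$ be the allocation that exactly fills the system, let $\eta$ be the elasticity of the speed-up at $m$, and put $M=(1-\eta)n/m$. We assume that the speed-up is smooth and strictly concave in the sense of Section 2, and that $M$ and $m^3/M$ grow polynomially in $n$. For constant $\eta$, this covers $m=n^\zeta$ with $1/4<\zeta<1$. Our contributions are as follows.

**(1)** For exponential sizes, every size-blind online scheme with sufficiently small blocking exceeds $D^*$ by a relative amount of at least $(a-o(1))\,\eta\,(4\gamma)^{1/3}M^{-2/3}$. Here $\gamma$ is a curvature parameter, equal to $1$ for Amdahl's law. The bound holds both at fixed load and in heavy traffic.

**(2)** We construct a scheme that attains this bound, including the constant. It is a lookup table indexed by the number of idle servers, and its blocking probability is $O(n^{-k})$ for every $k$. In comparison, when $m$ is an integer dividing $n$, $\texttt{greedy}(p^*)$ blocks a fraction of order $\sqrt{m/n}$.

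**(3)** When $\eta$ is bounded away from $1$, the lower bound survives, up to a factor $O((\log n)^{1/3})$, for schemes that see job sizes and may queue and reorder jobs. This holds for every size distribution with $\mathbb P(X\le x)=O(x)$.

**Related work:** The linear program is the only lower bound in [1], and we know of no sharper one in our regime. Berg, Dorsman and Harchol-Balter [2] showed that equal sharing (EQUI) is optimal for resizable jobs with exponential sizes and a common speed-up, and that a fixed width is nearly optimal in large systems. Li, Harchol-Balter and Berg [3] proved mean-field optimality of a fixed-width policy for several classes, and found that job sizes are irrelevant in that limit. These results concern the leading term, whereas ours concern the next one.

Cube-root scaling is known in dynamic pricing. Kim and Randhawa [4] found it in a single-server queue and studied a Brownian drift-control problem of the same type as the one behind our constant. Qu and Varma [5] proved bounds for all queue-length-dependent policies that match up to a constant factor. Balseiro, Ma and Zhang [6] obtained the exponent, up to logarithms, for stock-dependent pricing in a loss system. With finitely many customer types and a non-degenerate linear program, the regret is instead logarithmic [7].

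Thus neither the exponent nor the passage from a quadratic control problem to Airy's equation is new. However, the policies in [4, 5, 6] control an arrival rate and reduce to birth–death chains. Here nearly every job must be admitted, and each decision changes both the servers a job holds and the time for which it holds them. The state has unbounded dimension and relaxes slowly in heavy traffic. Our task is to obtain the exact constant for this system, against all history-dependent schemes. We use generator comparison, as in [1, 8], and repeated drift bounds in the style of [9, 10].

**Organization.** Section 2 gives the model and Section 3 the performance criterion. Section 4 presents the scheme and the main theorem, which is proved in Section 5. Section 6 treats waiting and known job sizes.

## 2 System model

There are $n$ servers. Jobs arrive as a Poisson process of rate $n\lambda$, with $\lambda\in(0,1)$, and have independent exponential sizes of mean one. A job of size $X$ that receives $i\in\{1,\dots,d\}$ servers holds them for time $X/s(i)$. The speed-up $s$ is increasing and concave on $[0,d]$ and differentiable on $(0,d)$, with $s(0)=0$ and $s(1)=1$. All of $\lambda,d,s$ may depend on $n$.

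An *online scheme* either allocates idle servers to an arriving job or blocks it. It may use the whole history and private randomness, but it does not see job sizes. Our lower bound allows blocking even when servers are idle. The scheme we construct blocks only when all servers are busy, as required in [1].

Let the real number $m$ solve $s(m)=\lambda m$, and define
$$\eta=\frac{m s'(m)}{s(m)},\qquad \varepsilon=1-\eta,\qquad N=\frac nm,\qquad M=\varepsilon N .$$
The rescaled speed-up, its distance from its tangent at $1$, and the *waste* of an allocation of $mv$ servers are
$$S(v)=\frac{s(mv)}{s(m)},\qquad \Delta(v)=\varepsilon+\eta v-S(v)\ge0,\qquad w(v)=\frac{\Delta(v)}{\eta\varepsilon S(v)} .$$
By definition,
$$\frac{\varepsilon}{S(v)}+\frac{\eta v}{S(v)}=1+\eta\varepsilon\, w(v).\tag{1}$$

We assume the following, with constants $\theta,\gamma,C>0$ and $\kappa\in(0,1]$ independent of $n$.

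- **A1** (Scale.) $d\ge2m$, $\ \theta\le\eta<1$, $\ M\ge n^\theta$ and $m^3/M\ge n^\theta$.
- **A2** (Curvature.) $|w(1+u)-\gamma u^2|\le C|u|^3$ for $-1/2\le u\le1$.
- **A3** (Growth.) $w(v)\ge\theta v^\kappa$ for $2\le v\le d/m$.

For Amdahl's law, $s(x)=x/(1-\sigma+\sigma x)$, direct calculation gives
$$m=1+\frac{1-\lambda}{\lambda\sigma},\quad \eta=\lambda(1-\sigma),\quad M=\lambda\sigma n,\quad S(v)=\frac v{\eta+\varepsilon v},\quad w(v)=\frac{(v-1)^2}{v}.$$
So A2 and A3 hold with $\gamma=\kappa=1$. Assumption A1 holds for any $d\ge 2m$ when
$$\lambda=1-\beta n^{-\alpha}\in(0,1),\qquad \sigma=n^{-\zeta},\qquad 0\le\alpha<1,\qquad \frac{1+3\alpha}4<\zeta<1.\tag{2}$$
The assumptions also hold, with $\gamma=1/2$, for $s(x)=x^\eta$ with fixed $\eta\in(0,1)$, when $m=n^\zeta$, $1/4<\zeta<1$ and $d\ge2m$.

Concavity and monotonicity give $\min(v,1)\le S(v)\le\max(v,1)$. Moreover, for each $\delta>0$,
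$$1\le\frac{1+v}{S(v)}\le C_\delta\, w(v)\qquad\text{if } v>0 \text{ and } |v-1|\ge\delta .\tag{3}$$
To see this, take $\delta$ small. By A2, $\Delta(1\pm\delta)\ge c_\delta\eta\varepsilon$. Since $\Delta$ is convex and vanishes at $1$, it follows that $\Delta(v)\ge c_\delta\eta\varepsilon|v-1|/\delta$ for $|v-1|\ge\delta$. This proves (3).

**Notation and state descriptor:** The letters $c,C$ denote positive constants independent of $n$, and $n$ is taken sufficiently large. We count servers in units of $m$ and time in units of $1/s(m)$. The capacity and the arrival rate then both equal $N$, and a job with allocation $v$ departs at rate $S(v)$.

The state is the multiset $\{v_1,\dots,v_K\}$ of current allocations. We write $v$ for the allocation that an arrival would receive, with $v=0$ meaning blocking. Put $u=v-1$, $u_j=v_j-1$, and
$$I=N-\sum_jv_j,\qquad Z=K-N,\qquad r=\sum_jS(v_j),\qquad R=\sum_jv_jS(v_j).$$
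These are the idle capacity, the excess number of jobs, the departure rate, and the rate at which capacity is released. With $F=\eta I+\sum_j\Delta(v_j)\ge0$, we have
$$\sum_ju_j=-I-Z,\qquad r=N+\varepsilon Z-F.\tag{4}$$
If $G$ is the generator under action $v$, then
$$GZ=-\varepsilon Z+F-N\mathbf 1(v=0),\qquad GI=R-Nv.\tag{5}$$

Expectations refer to the steady state. For a history-dependent scheme, this means any limit point of the time-averaged joint law of the state and $v$. There are finitely many states and actions, so Dynkin's formula gives $\mathbb E[Gf]=0$ for every function $f$ of the state. Taking $f=\sum_j g(v_j)/S(v_j)$ gives Little's law in the form
$$\mathbb E\sum_jg(v_j)=N\,\mathbb E\Big[\frac{g(v)}{S(v)};\,v>0\Big].\tag{6}$$
The blocking probability is $P_b=\mathbb P(v=0)$, which we assume is less than $1$. In the original time units, accepted jobs have mean execution time $\mathbb E[D]=\mathbb E[1/s(mv)\mid v>0]$.

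## 3 Optimality criterion

Written in terms of the probability $p_i$ that a job receives $i$ servers, the linear program of [1] is
$$D^*=\min\Big\{\sum_i\frac{p_i}{s(i)}:\ \lambda\sum_i\frac{i\,p_i}{s(i)}\le1,\ \sum_ip_i=1,\ p\ge0\Big\}.$$
The next proposition expresses the distance from $D^*$ through the two inefficiencies described in the introduction. Define
$$J=\frac{\mathbb E[I]}M+\mathbb E[w(v);\,v>0].$$

**Proposition 1.** *We have $1\le s(m)D^*\le1+Cm^{-2}$. Under every online scheme, $\mathbb E[F]=\eta MJ$ and*
$$(1-P_b)\,s(m)\,\mathbb E[D]=1+\frac{\mathbb E[Z]}N=1+\eta J-\frac{P_b}\varepsilon.\tag{7}$$

*Proof.* The number $s(m)D^*$ is the minimum of $\mathbb E[1/S(v)]$ over laws on $\{1/m,\dots,d/m\}$ with $\mathbb E[v/S(v)]\le1$. By (1), it is at least $1$. Since $v/S(v)$ is nondecreasing, some mixture of $\lfloor m\rfloor/m$ and $\lceil m\rceil/m$ meets the constraint with equality. By (1) and A2, its value is $1+\eta\mathbb E[w(v)]\le1+Cm^{-2}$.

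Equation (6) with $g=\Delta$ gives $\mathbb E[F]=\eta MJ$. With $g=1$, it gives the first equality in (7). The second follows from $\mathbb E[GZ]=0$. ∎

Equation (7) shows that blocking lowers the execution time of accepted jobs at a rate of order $1/\varepsilon$. A lower bound for all schemes must therefore charge for blocking on this scale. We use
$$\mathcal R=\frac{\mathbb E[D]}{D^*}-1+\frac2\varepsilon P_b .$$

## 4 An Optimal Allocation Scheme

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For $y>0$, put $\psi(y)=\mathrm{Ai}(y-a)$ and $p(y)=-\psi'(y)/\psi(y)$. Airy's equation $\psi''=(y-a)\psi$ gives
$$y+p'(y)-p(y)^2=a.\tag{8}$$
We have $p(y)\to-\infty$ as $y\downarrow0$. As $y\to\infty$, $p(y)\sim\sqrt y$ and $\psi$ decays faster than exponentially [11, §9.7]. Differentiating (8) gives $(\psi^2p')'=-\psi^2$, so $p'(y)=\psi(y)^{-2}\int_y^\infty\psi^2>0$.

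Set
$$h=(4\gamma M)^{1/3},\qquad \Gamma=\frac{a\eta h}M=a\,\eta\,(4\gamma)^{1/3}M^{-2/3}.$$
By A1, both $h$ and $m/h$ grow polynomially in $n$.

The following heuristic motivates the scheme. If $v=1+2q/h$, then $y=I/h$ resembles a diffusion with generator proportional to $f''-2qf'$, and $MJ/h\approx\mathbb E[y+q^2]$. Equation (8) is the optimality equation for minimizing this cost while keeping $y$ away from zero, and the minimizer is $q=p(y)$. We shift and truncate this control.

**The $\texttt{airy}$ scheme:** Let $y_0=1/\log n$. Choose $T\in[\log^3n,\log^3n+1]$ so that $i_0=m(1-2T/h)$ is an integer, which is possible because $m/h\to\infty$. Define
$$q(y)=\begin{cases}-T,&y\le y_0,\\ \max\{-T,\min\{T,p(y-y_0)\}\},&y>y_0.\end{cases}$$
Suppose a job finds $k$ idle servers. If $k<2i_0$, it takes all of them, and so it is blocked only if $k=0$. Otherwise it receives
$$\Big\lceil m\Big(1+\frac2h\,q\Big(\frac k{mh}\Big)\Big)\Big\rceil\ \text{ servers}.$$

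For $2i_0\le k\le y_0mh$, the allocation is $i_0$. For larger $k$, it lies in $[i_0,2m]$, while $k\ge4m$. Hence the scheme is feasible. In every state reachable from the empty one, each job holds between $i_0$ and $2m$ servers, and the number of idle servers is either zero or at least $i_0$. The stationary law is supported on these states.

**Theorem 1.** *Assume A1–A3 and exponential job sizes.*

*(i) Every sequence of online schemes satisfies $\mathcal R\ge(1-o(1))\Gamma$.*

*(ii) Under the $\texttt{airy}$ scheme, $P_b=O(n^{-k})$ for every fixed $k$, and $\mathbb E[D]/D^*-1\le(1+o(1))\Gamma$.*

*Consequently, for each fixed $k\ge1$,*
$$\inf_{\text{online schemes with }P_b\le n^{-k}}\ \frac{\mathbb E[D]}{D^*}=1+(a+o(1))\,\eta\,(4\gamma)^{1/3}M^{-2/3}.$$

For Amdahl's law in the range (2), the optimal relative gap is asymptotic to $3.711\ldots\times\lambda^{1/3}(\sigma n)^{-2/3}$. In heavy traffic it therefore depends only on $\sigma n$, and not on $\alpha$ or $\beta$.

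**Remark 1** (Comparison with $\texttt{greedy}(p^*)$). Suppose $m$ is an integer dividing $n$. Then $\texttt{greedy}(p^*)$ gives every accepted job $m$ servers, so the system is an Erlang loss system with $N$ circuits and offered load $N$. Thus $\mathbb E[D]=D^*$ and $P_b\sim\sqrt{2m/(\pi n)}$. In particular, the constant in the $O(n^{-1/2})$ bound of [1] must depend on the degree of parallelism. The resulting $\mathcal R$ has order $(\varepsilon M)^{-1/2}$, which exceeds the optimum by a factor of order $M^{1/6}\varepsilon^{-1/2}$.

**Remark 2** (Comparison with resizable jobs). Consider Amdahl's law with divisible servers and no cap on parallelism. Under EQUI, $K$ is a birth–death chain with birth rate $N$ and death rate $KS(N/K)=NK/(\eta K+M)$. Summing the balance equations gives $\mathbb E[K]=\eta\mathbb E[K]+\eta+M$, and hence $s(m)\mathbb E[D]=1+\eta/M$. In this idealized model, resizing reduces the gap from order $M^{-2/3}$ to $O(M^{-1})$.

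## 5 Proof of Theorem 1

Write $y=I/h$. Since $M/h=h^2/(4\gamma)$,
$$\frac MhJ=\mathbb E[y]+\frac{h^2}{4\gamma}\,\mathbb E[w(v);\,v>0].\tag{9}$$
We show that the best possible limit of this quantity is $a$.

**Proposition 2.** *If a sequence of online schemes has $J+P_b/\varepsilon=O(h^{-2})$, then $\liminf MJ/h\ge a$.*

**Proposition 3.** *Under the $\texttt{airy}$ scheme, $\limsup MJ/h\le a$.*

The difficulty is that $I$ is not a Markov process, because the release rate $R$ depends on all current allocations. We handle this with two lemmas, proved in the appendix. Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$, and put $\xi=2T/h$.

**Lemma 1.** *Under every online scheme,*
$$\frac{\mathbb E|Z|}N\le J+\frac{P_b}\varepsilon+\frac4{\sqrt M}.$$

**Lemma 2.** *Under the $\texttt{airy}$ scheme, the complement of*
$$\mathcal G=\{2<I<hT^2/2,\ \ |u_j|\le2\xi\text{ for all }j\}$$
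*is negligible.*

By (4), the first-order effect of past decisions on $R$ is a linear function of $I$ and $Z$. Lemma 1 shows that, under any good scheme, this effect has relative size $O(h^{-3/2})$. It is therefore smaller than the control, which has size $h^{-1}$.

### 5.1 Proof of Proposition 2

Fix a small $\delta>0$. Constants may depend on $\delta$, except where stated.

*The test function.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge a$, put $\varphi(y)=\chi(y/\Lambda)\,p(y+\delta)$. Using $p'>0$, $\chi\ge\chi^2$, equation (8) and $p(y)\sim\sqrt y$, we obtain
$$\varphi'(y)-\varphi(y)^2\ge\chi(y/\Lambda)^2(a-\delta-y)-O(\Lambda^{-1/2}).$$
Wherever $\chi(y/\Lambda)<1$, the factor $a-\delta-y$ is negative. So we can fix $\Lambda$ such that
$$y+\varphi'(y)-\varphi(y)^2\ge a-2\delta\qquad\text{for all }y\ge0.\tag{10}$$
Let $f'=\varphi$. Then $f$ and its first three derivatives are bounded on $[0,\infty)$.

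*Generator expansion.* For an allocation $v=1+u$, put $\bar u=u\mathbf 1(|u|\le\delta)$ and
$$e(v)=h^{-1}+|\bar u|+h\min(1+v,h)\,\mathbf 1(|u|>\delta).$$
Every feasible jump satisfies
$$h^2\big[f(y\pm v/h)-f(y)\big]=\pm h(1+\bar u)\varphi(y)+\tfrac12\varphi'(y)+O(e(v)).$$
For $|u|\le\delta$ this is Taylor's formula. For $|u|>\delta$ it follows from the boundedness of $f$, $f'$ and $f''$. Summing over the transitions gives
$$\frac{h^2}NGf(y)=h\varphi(y)(\rho-\bar u)+\frac{1+r/N}2\varphi'(y)+O\Big(e(v)+\frac1N\sum_jS(v_j)e(v_j)\Big),\tag{11}$$
where $\rho=N^{-1}\sum_jS(v_j)(1+\bar u_j)-1$.

*The error terms.* By A2, $\mathbb E[\bar u^2]\le CJ$. If $v>0$ and $|u|>\delta$, then (3) and A3 give
$$\min(1+v,h)\le h^{1-\kappa}(1+v)^\kappa\le Ch^{1-\kappa}w(v).$$
Hence
$$\mathbb E[e(v)]\le h^{-1}+C\sqrt J+Ch^{2-\kappa}J+hP_b\longrightarrow0 .$$
By (6), the other error term in (11) has mean at most $\mathbb E[e(v)]$.

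Next, (4) gives
$$N\rho=-\eta Z-F-I+\sum_j\big(S(v_j)\bar u_j-u_j\big).$$
For $v>0$ we have $|S(v)\bar u-u|\le CS(v)w(v)$. This follows from A2 and $|S(v)-1|\le|u|$ when $|u|\le\delta$, and from (3) otherwise. By (6), the last sum therefore has mean absolute value at most $CNJ$. Also, $\mathbb E[F]$ and $\mathbb E[I]$ are at most $MJ$. Lemma 1 and (4) now yield
$$\mathbb E|\rho|+\mathbb E|r/N-1|\le C\big(J+\mathbb E|Z|/N\big)=O(h^{-3/2}).$$
Taking expectations in (11) and writing $\bar q=h\bar u/2$, we conclude that
$$\mathbb E[2\bar q\,\varphi(y)]=\mathbb E[\varphi'(y)]+o(1).\tag{12}$$

*Completing the square.* By (9) and A2, $MJ/h\ge(1-C_0\delta)\mathbb E[y+\bar q^2]$, where $C_0$ does not depend on $\delta$. Since $\bar q^2\ge2\bar q\varphi-\varphi^2$, equations (12) and (10) give
$$\mathbb E[y+\bar q^2]\ge\mathbb E[y+\varphi'(y)-\varphi(y)^2]-o(1)\ge a-2\delta-o(1).$$
Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

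### 5.2 Proof of Proposition 3

Every quantity below is bounded by a fixed power of $n$. By Lemma 2, the complement of $\mathcal G$ therefore contributes $O(n^{-k})$ to each expectation, for every $k$.

On $\mathcal G$ we have
$$u=\frac{2q(y)}h+O(1/m),\qquad|u|\le2\xi,\qquad \frac IN\le\frac IM\le\gamma\xi^2 .\tag{13}$$
In particular $J=O(\xi^2)$, and Lemma 1 gives $\mathbb E|Z|/N=O(h^{-3/2})$.

Let $f'=q$, and put $g(y)=q(y)^2-y+a+y_0$. On $[0,T^2/2+1]$ the upper truncation of $q$ is inactive, because $p(y)\sim\sqrt y$. On this interval,
$$0\le q'\le g\le2T^2\quad\text{almost everywhere}.$$
Indeed, $q'=g$ by (8) where $q>-T$, and $q'=0\le g$ where $q=-T$. It follows that $g$ is $CT^3$-Lipschitz on this interval.

Taylor's formula with integral remainder now shows that, on $\mathcal G$, a jump of size $z$ with $|z-1|\le2\xi$ satisfies
$$h^2\big[f(y\pm z/h)-f(y)\big]\le\pm hz\,q(y)+\tfrac12g(y)+CT^3/h .$$
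Since $K\le N/(1-\xi)$, equation (4) gives $r\le N(1+2\xi)$. Therefore, on $\mathcal G$,
$$\frac{h^2}NGf(y)\le h\,q(y)\Big(\frac RN-v\Big)+g(y)+\frac{CT^3}h .$$

By A2, $v_jS(v_j)=v_j+\eta u_j+O(\xi^2)$ on $\mathcal G$. Together with (4) and (13), this gives $|R/N-1|\le|Z|/N+C\xi^2$. Using (13) once more,
$$\frac{h^2}NGf(y)\le a+y_0-y-q(y)^2+\frac{hT|Z|}N+C\Big(\frac{T^3}h+\frac{Th}m\Big).$$
The number $T$ is polylogarithmic in $n$, whereas $h$ and $m/h$ grow polynomially. So $\mathbb E[Gf]=0$ implies
$$\mathbb E[y+q(y)^2]\le a+o(1).$$
Finally, A2 and (13) give $h^2w(v)/(4\gamma)=q(y)^2+O(T^3/h+Th/m)$ on $\mathcal G$. Substituting into (9) proves the proposition. ∎

### 5.3 Proof of Theorem 1

By Proposition 1, every online scheme satisfies
$$\mathcal R\ge\frac{\eta J}{1+Cm^{-2}}+\frac{P_b}\varepsilon-Cm^{-2}.$$
Here $m^{-2}=o(h^{-2})$, and $\Gamma$ has order $h^{-2}$. Suppose $\mathcal R\le(1-\delta)\Gamma$ along a subsequence, for some $\delta>0$. Then the hypothesis of Proposition 2 holds along it. Its conclusion gives $\mathcal R\ge(1-o(1))\Gamma$, a contradiction. This proves (i).

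Under the $\texttt{airy}$ scheme, blocking is the event $\{I=0\}$, which is negligible by Lemma 2. Propositions 1 and 3 give
$$\frac{\mathbb E[D]}{D^*}\le\frac{1+\eta J}{1-P_b}\le1+(1+o(1))\Gamma,$$
which proves (ii).

The last assertion follows because $P_b\le1/n$ implies $P_b/\varepsilon\le1/(mM)=o(\Gamma)$. ∎

## 6 Waiting and Known Job Sizes

We now give the scheduler more power. Job sizes are i.i.d. copies of a random variable $X$ with a fixed law of mean one, and they are revealed on arrival. An *extended scheme* may discard a job on arrival, or it may start the job at any later time and in any order. A started job keeps its allocation until it finishes.

We consider extended schemes in stationarity. The arrival process, marked with sizes, waiting times and allocations, is stationary, and the history up to any time is independent of later arrivals. Let $\tilde D$ be the response time of a typical job, including waiting, and define
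$$\tilde{\mathcal R}=\frac{\mathbb E[\tilde D;\,v>0]}{D^*}-1+\frac2\varepsilon\,\mathbb E[X;\,v=0].$$
Discarded jobs are charged by size, since the scheme can now choose to discard large ones. If nothing is discarded, $\tilde{\mathcal R}$ is the relative excess of the mean response time over $D^*$.

**Theorem 2.** *Assume A1, A2 and $\varepsilon\ge\theta$, and suppose $\mathbb P(X\le x)\le Cx$ for all $x>0$. For large $n$, every extended scheme satisfies*
$$\tilde{\mathcal R}\ge c\,N^{-2/3}(\log N)^{-1/3}.$$
*If $\mathbb E[1/X]<\infty$, then $\tilde{\mathcal R}\ge c\,N^{-2/3}$.*

The size condition holds for the exponential, deterministic, mixed-Erlang and Pareto laws simulated in [1]. The proof uses a familiar device from regret lower bounds: the scheme has to absorb the unpredictable fluctuation of arrivals over a short window.

*Proof.* Let $L=1$ if $\mathbb E[1/X]<\infty$, and let $L=\log N$ otherwise. In either case $\mathbb E[1/X;\,X>1/N]\le CL$, by integration by parts.

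Let $Q$ be the number of waiting jobs, and set
$$\tilde J=\frac{\mathbb E[I]+\mathbb E[Q]}N+\mathbb E[Xw(v);\,v>0]+\mathbb E[X;\,v=0].$$
By Little's law, waiting contributes $\mathbb E[Q]/N$ to the rescaled mean response time, and $\mathbb E[Xv/S(v);\,v>0]=1-\mathbb E[I]/N$. Multiplying (1) by $X$ and averaging gives
$$s(m)\,\mathbb E[\tilde D;\,v>0]=1+\frac{\mathbb E[Q]}N+\frac{\eta\mathbb E[I]}M+\eta\,\mathbb E[Xw(v);\,v>0]-\frac{\mathbb E[X;\,v=0]}\varepsilon .$$
Hence $\tilde{\mathcal R}\ge c\tilde J-Cm^{-2}$. Since $m^{-2}=o(N^{-2/3}L^{-1/3})$, it suffices to show that $\tilde J\ge cN^{-2/3}L^{-1/3}$.

Let $B$ be the capacity held by jobs with $v>2$. Little's law, (3) and A2 give
$$\mathbb E[B]\le CN\tilde J,\qquad\mathbb E[X\min(u^2,1)]\le C\tilde J.\tag{14}$$

Take a window $(0,\tau]$ with $\nu=N\tau=\delta(N/L)^{2/3}$, where $\delta$ is a small constant. Split the capacity in use at time $\tau$ as
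$$N-I(\tau)=H_0+H_1+H_2 .$$
The three terms correspond to jobs started by time $0$, jobs waiting at time $0$, and jobs arriving in the window. The history at time $0$ determines $H_0$. The number $A$ of arrivals in the window is Poisson with mean $\nu$ and is independent of that history. Since $\inf_x\mathbb E|A-x|\ge c\sqrt\nu$,
$$c\sqrt\nu\le\mathbb E|A-(N-H_0)|\le\mathbb E[I]+\mathbb E[H_1]+\mathbb E|H_2-A|.\tag{15}$$

Clearly $H_1\le2Q(0)+B(\tau)$. A job that arrives in the window and receives $v\le2$ can finish by time $\tau$ only if $X\le2\tau$. Comparing each new job's holding at time $\tau$ with $1$, we therefore get
$$|H_2-A|\le Q(\tau)+B(\tau)+\sum_{j\text{ new}}\Big(\mathbf 1(X_j\le2\tau)+\min(|u_j|,1)\,\mathbf 1(X_j>2\tau)\Big).$$
By stationarity, Cauchy–Schwarz and (14), the sum has mean at most
$$\nu\Big(C\tau+\sqrt{\mathbb E[X\min(u^2,1)]\;\mathbb E[1/X;\,X>2\tau]}\Big)\le C\nu\Big(\tau+\sqrt{L\tilde J}\Big).$$
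Thus (15) becomes
$$\sqrt\nu\le C\Big(N\tilde J+\frac{\nu^2}N+\nu\sqrt{L\tilde J}\Big),$$
with $C$ independent of $\delta$. We have $\nu^2/N\le\delta^{3/2}\sqrt\nu$, so for small $\delta$ the middle term can be absorbed into the left side. It follows that $\tilde J\ge c\sqrt\nu/N$ or $\tilde J\ge c/(\nu L)$. Both bounds have order $N^{-2/3}L^{-1/3}$. ∎

## 7 Conclusion

Under A1–A3 and with exponential sizes, the best online approximation to the linear program of [1] has relative error asymptotic to $a\eta(4\gamma)^{1/3}M^{-2/3}$. Feedback from the number of idle servers is enough to attain it. When $\eta$ is bounded away from one, waiting and size information cannot improve the exponent.

Several cases remain outside these results. They do not cover linear speed-up, or the range $m^3=O(M)$ in which the integrality of allocations enters the analysis. Our upper bound is proved only for exponential sizes. We also do not know whether a size-aware scheme can gain the factor $(\log N)^{1/3}$ that Theorem 2 leaves open.

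## Appendix A: Proof of Lemma 1

Write $z^-=\max(-z,0)$ and $z_0=N/\sqrt M$. Choose $f$ with $f'(z)=-\min(z^-/z_0,1)$, so that $f'$ is $(1/z_0)$-Lipschitz. The process $Z$ makes unit jumps at total rate at most $N+r$. By (5) and $F\ge0$,
$$Gf(Z)\le f'(Z)\,GZ+\frac{N+r}{2z_0}\le-\varepsilon(Z^--z_0)+N\mathbf 1(v=0)+\frac{N+r}{2z_0}.$$
We have $\mathbb E[r]=N(1-P_b)\le N$ and $N/(\varepsilon z_0)=z_0$. Taking expectations therefore gives
$$\mathbb E[Z^-]\le2z_0+NP_b/\varepsilon .$$
The lemma follows from $|Z|=Z+2Z^-$ and (7). ∎

## Appendix B: Proof of Lemma 2

Under the $\texttt{airy}$ scheme, all $v_j$ lie in $[1-\xi,2]$, and either $I=0$ or $I\ge1-\xi$. The total transition rate is at most $3N$. We use the following standard form of drift bound four times.

**Lemma 3.** *Let $Y$ be a function of the state whose jumps are bounded by a constant, and let $E$ be a negligible event. Suppose $GY\ge\mu N$ on $\{Y\le x\}\setminus E$, where $n^{-3}\le\mu\le1$. If $\mu\ell\ge c\log^2n$, then $\{Y\le x-\ell\}$ is negligible.*

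*Proof.* For $0<t\le1$, choose $f$ with $f'(z)=\min(1,e^{-t(z-x+\ell)})$. Then $|f''|\le tf'$ almost everywhere, and $f'$ changes by a bounded factor over one jump. Hence $Gf(Y)\ge f'(Y)(GY-C_1tN)$ for a constant $C_1\ge1$.

Take $t=\mu/(2C_1)$. Then $Gf(Y)$ is at least $\mu N/2$ on $\{Y\le x-\ell\}\setminus E$, and it is nonnegative on the rest of $\{Y\le x\}\setminus E$. It is at least $-CN$ on $E$ and at least $-CNe^{-t\ell}$ on $\{Y>x\}$. Thus $\mathbb E[Gf(Y)]=0$ gives
$$\mathbb P(Y\le x-\ell)\le\frac C\mu\big(\mathbb P(E)+e^{-t\ell}\big),$$
which is $O(n^{-k})$ for every $k$. ∎

**Step 1: the system is rarely filled with minimum-width jobs.** Define the slack
$$V=N-(1-\xi)K=N\xi-(1-\xi)Z=I+\sum_j(u_j+\xi).$$
Every term in the last expression is nonnegative, so $0\le I\le V$.

By A1 and A2, $S(2)-1\ge c$. Concavity then gives
$$c(u_j+\xi)\le v_j\big(S(v_j)-S(1-\xi)\big)\le4(u_j+\xi).$$
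Summing over $j$ and using $1-\xi\le S(1-\xi)\le1$, we obtain
$$(N-I)(1-\xi)+c(V-I)\le R\le N+4V.\tag{16}$$
Also, A2 and the inequality $u_j^2\le2\xi^2+4(u_j+\xi)$ give
$$\sum_j\Delta(v_j)\le C\varepsilon(N\xi^2+V).\tag{17}$$

Fix a sufficiently small constant $\delta\le1/8$, and consider states with $V\le\delta N\xi$. In such states $Z\ge(1-\delta)N\xi$. By (5) and (17), $GZ\le I-M\xi/2$, and hence
$$GV\ge M\xi/3-I.\tag{18}$$

Put $\bar I=2hT^2$. If $I\ge\bar I$, then $v\ge1+\xi$, and (16) gives $GI\le-N\xi/2$. If $0<I<\bar I$, then $v\ge1-\xi$ and $GI\le3N\xi/2$. Thus, in all the states under consideration,
$$G(I^2)\le2I\,GI+CN\le-N\xi I+CN\xi\bar I.\tag{19}$$

Now let
$$Y=V-\frac{\min(I,2\delta N\xi)^2}{N\xi}.$$
This function has bounded jumps and satisfies $V-4\delta^2N\xi\le Y\le V$. If $Y\le\delta N\xi/2$, then $I\le V\le\delta N\xi$, so the truncation of $I$ is inactive before and after the next jump. By (18) and (19),
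$$GY\ge M\xi/3-C\bar I\ge M\xi/4,$$
because $M\xi=h^2T/(2\gamma)$ and $T=o(h)$.

Apply Lemma 3 with $\mu=\varepsilon\xi/4$ and $\ell=\delta N\xi/4$, for which $\mu\ell$ has order $hT^2$. It follows that $E_1=\{V\le\delta N\xi/4\}$ is negligible.

**Step 2: idle capacity rarely runs out.** Let $Y=\max(I,1-\xi)$, and consider states outside $E_1$ with $Y\le y_0h$.

If $I>0$, an arrival decreases $Y$ by at most $1-\xi$, and the departure of job $j$ increases it by $v_j$. Since $I\le h=o(N\xi)$, equation (16) gives
$$GY\ge R-N(1-\xi)\ge cN\xi .$$
If $I=0$, then
$$GY=\sum_jS(v_j)(u_j+\xi)\ge V/2\ge cN\xi .$$

Apply Lemma 3 with $\mu=c\xi$ and $\ell=y_0h-2$, for which $\mu\ell$ has order $Ty_0\ge\log^2n$. It follows that $\{I\le2\}$ is negligible.

An allocation with $|u|>2\xi$ is made only when $I\le2$. By (6), the mean number of such jobs in service is at most $CN\,\mathbb P(I\le2)$. Hence $E_2=\{|u_j|>2\xi\text{ for some }j\}$ is negligible.

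**Step 3: the number of jobs is rarely too small.** If $Z\le-N\xi/8$ and $I>0$, then (5) gives $GZ\ge M\xi/8$. Apply Lemma 3 with $Y=Z$, $E=\{I=0\}$, $\mu=\varepsilon\xi/8$ and $\ell=N\xi/8$. It shows that $E_3=\{Z\le-N\xi/4\}$ is negligible.

**Step 4: idle capacity is rarely large.** Outside $E_2\cup E_3$, the bound $S(v_j)\le1+\eta u_j$ and equation (4) give
$$R\le N-I+\eta\sum_j(u_j+u_j^2)\le N+N\xi/4+CN\xi^2 .$$
If $I\ge hT^2/3$, then $q(y)\ge T/2$, since $p(y)\sim\sqrt y$. In that case $v\ge1+\xi/2$, and so $GI\le-N\xi/5$.

Apply Lemma 3 with $Y=-I$, $E=E_2\cup E_3$, $\mu=\xi/5$ and $\ell=hT^2/6$, for which $\mu\ell=T^3/15$. It shows that $\{I\ge hT^2/2\}$ is negligible. Together with Step 2, this proves Lemma 2. ∎
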